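\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}

\title[An exact robust alternative]{An exact alternative for a class of robust nonconvex quadratic optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the robust problem
\[
\min\ \tfrac12x^\top Ax+a^\top x\quad\text{s.t.}\quad
\alpha\le\tfrac12x^\top(B_1+\mu B_2)x+(b_1+\delta b_2)^\top x\le\beta
\]
for all $\mu\in[\mu_1,\mu_2]$ and $\delta\in[\delta_1,\delta_2]$. Flores-Baz\'an, Garc\'{\i}a and P\'erez obtained an alternative theorem, an S-lemma and optimality conditions for it, provided that a certain quadratic image is convex. We remove this hypothesis. The number of negative eigenvalues of the homogenized Lagrangian, as a function on a four-dimensional polytope of multipliers, determines an integer $\Delta$. For arbitrary data, exactly one of three things happens: the strict system is solvable, some Lagrangian is nonnegative, or $\Delta=0$. Hence their alternative is valid if and only if $\Delta\ne0$. We deduce an S-lemma and a characterization of robust optimality that need neither convexity nor a constraint qualification. We also give a counterexample to a theorem of Jeyakumar and Li, whose validity they left open.
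\end{abstract}

\maketitle

\section{Introduction and notation}\label{sec:intro}

A robust solution of an uncertain optimization problem has to be feasible in every admissible scenario. We are concerned with the problem
\begin{equation}\label{prob}
\min\big\{f(x):\ \alpha\le c(x,\mu,\delta)\le\beta\ \ \forall\,(\mu,\delta)\in\mathcal U\big\},
\end{equation}
where $\mathcal U\doteq[\mu_1,\mu_2]\times[\delta_1,\delta_2]$ and
\[
f(x)\doteq\tfrac12x^\top Ax+a^\top x,\qquad
c(x,\mu,\delta)\doteq\tfrac12x^\top(B_1+\mu B_2)x+(b_1+\delta b_2)^\top x .
\]
Throughout, $n\ge1$, the matrices $A,B_1,B_2$ are real symmetric of order $n$, $a,b_1,b_2\in\R^n$, $\mu_1\le\mu_2$, $\delta_1\le\delta_2$ and $\alpha<\beta$.

Given $\gamma\in\R$, Flores-Baz\'an, Garc\'{\i}a and P\'erez \cite{FGP} proved that either some strictly feasible point satisfies $f(x)+\gamma<0$, or some Lagrangian of the problem is nonnegative on $\R^n$. From this they derived a robust S-lemma and a characterization of robust optimality. All three results assume the convexity of a set $\Omega_W\subseteq\R^5$, which is built from the image of $\R^{n+1}$ under the homogenized objective and worst-case constraints. The assumption is a real restriction: for every $n$, the alternative is false on a nonempty open set of data (Example~\ref{ex:JL}).

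We determine exactly when it is false. The normalized multipliers form a four-dimensional polytope $\Lambda$. Let $\Lambda_k$ be the set of those for which the homogenized Lagrangian has at most $k$ negative eigenvalues, let $h^i$ denote the $i$-th Betti number, and put
\begin{equation}\label{Delta}
\Delta\doteq h^0(\Lambda_1)+h^1(\Lambda_2)+h^3(\Lambda_2)-h^1(\Lambda_1)-h^2(\Lambda_2)-h^3(\Lambda_3).
\end{equation}
Theorem~\ref{th:alt} shows, for all data, that $\Delta=0$ is the missing third alternative. So the convexity of $\Omega_W$ may be replaced by $\Delta\neq0$, and by nothing weaker. Theorems~\ref{th:S} and~\ref{th:opt} give the corresponding S-lemma and optimality conditions, including versions with no assumption at all.

For $\alpha=-\infty$, a gap in the proof of Theorem~5.1 of Jeyakumar and Li \cite{JL} was found in \cite{FGP}, where it remained undecided whether that theorem is true. Example~\ref{ex:JL} shows that it is not.

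Let us describe the closest earlier work. Without uncertainty, Wang and Xia \cite{WX} found all the exceptions to the S-lemma with interval bounds. Unsolvable systems of two quadratic equations or inequalities are now completely classified; see \cite{WSN}. For problems with two quadratic constraints there are necessary optimality conditions \cite{PY}, copositivity conditions \cite{BO} and a test for strong duality \cite{AZ}. Systems involving a fixed number of quadratic functions can be decided in polynomial time \cite{GP}, by a method that does not give an alternative in terms of multipliers.

Our tool is Agrachev's spectral sequence \cite{Ag}, developed by Agrachev and Lerario \cite{AL}, which computes the homology of the solution set of a homogeneous quadratic system. Its second page depends only on numbers of eigenvalues of each sign. To decide solvability one also needs its differentials, and the formula for the first of them in \cite{AL} involves bundles of eigenvectors. For three forms without a common nontrivial zero, Blekherman and Dunbar \cite[Proposition~3.4]{BD} obtained a criterion free of differentials. Problem \eqref{prob} leads to five forms, for which two successive differentials are present. What is new here is that their ranks can be eliminated by a count, as soon as one combination of the forms has at most one negative eigenvalue. An inhomogeneous system can always be supplied with such a combination, namely the constant $-1$. The count also applies to concave families of matrices, and this is how we dispense with constraint qualifications.

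Section~\ref{sec:prelim} contains the count, Section~\ref{sec:main} applies it to \eqref{prob}, and Section~\ref{sec:one} deals with the problem of \cite{JL}.

We write $\mathcal S^n$ for the real symmetric matrices of order $n$, and $\PP^n$ for the projective space of $\R^{n+1}$. Vectors of $\R^{n+1}$ are written $y=(x,t)$. Cohomology has coefficients in $\Z_2$, and $h^i(Y)\doteq\dim H^i(Y)$. Thus $h^0(Y)$ is the number of components of $Y$, and $h^i(\emptyset)=0$. All our spaces are semialgebraic, so their singular and sheaf cohomologies agree and are finite-dimensional.

\section{A preliminary result: counting negative eigenvalues}\label{sec:prelim}

Let $\Lambda\subseteq\R^m$ be nonempty, compact, convex and semialgebraic, and let $M:\Lambda\to\mathcal S^{n+1}$ be continuous and semialgebraic. Set
\begin{align*}
\Lambda_k&\doteq\{\omega\in\Lambda:\ M(\omega)\text{ has at most $k$ negative eigenvalues}\},\\
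\Lambda(y)&\doteq\{\omega\in\Lambda:\ y^\top M(\omega)y\ge0\},\\
X&\doteq\{[y]\in\PP^n:\ y^\top M(\omega)y<0\ \ \forall\,\omega\in\Lambda\}.
\end{align*}
Eigenvalues are counted with multiplicity. The sets $\Lambda_k$ and $\Lambda(y)$ are compact and $X$ is open.

We call $M$ \emph{admissible} if $\Lambda_0$ and each $\Lambda(y)$ is empty or contractible. This holds whenever $\omega\mapsto y^\top M(\omega)y$ is concave for every $y$, because these sets are then convex. We define $\Delta(M)$ by \eqref{Delta}, and
\[
\Delta'(M)\doteq\max\{1,h^0(\Lambda_1)\}-h^1(\Lambda_1)-h^2(\Lambda_2).
\]

\begin{lemma}\label{lem}
Let $M$ be admissible.
\begin{itemize}
\item[$(a)$] Suppose that $m\le4$ and $\Lambda_1\ne\emptyset$. If $X=\emptyset$, then $\Delta(M)=h^0(\Lambda_0)$. If $X\ne\emptyset$, then $1\le\Delta(M)\le h^0(X)$.
\item[$(b)$] Suppose that $m\le3$. If $X=\emptyset$, then $\Delta'(M)=h^0(\Lambda_0)$. If $X\neq\emptyset$, then $\Delta'(M)\ge1$.
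\end{itemize}
Consequently, in case $(a)$ exactly one of $X\ne\emptyset$, $\Lambda_0\ne\emptyset$, $\Delta(M)=0$ holds. The same is true in case $(b)$ with $\Delta'$ in place of $\Delta$.
\end{lemma}

\begin{proof}
Consider the compact set
\[
Z\doteq\{(\omega,[y])\in\Lambda\times\PP^n:\ y^\top M(\omega)y\ge0\}.
\]
The first two steps are Agrachev's construction \cite{Ag,AL}. We include them because our inequalities are strict and $M$ need not be linear. For the standard facts on sheaf cohomology, see \cite{Br}.

\medskip\noindent\textbf{Step 1: The projection to $\PP^n$.}
It maps $Z$ onto $\PP^n\setminus X$, with contractible fibres $\Lambda(y)$. By the Vietoris--Begle theorem, $H^*(Z)\cong H^*(\PP^n\setminus X)$. In particular $H^{n+1}(Z)=0$, and
\begin{equation}\label{empty}
X=\emptyset\ \Longrightarrow\ h^n(Z)=h^{n-1}(Z)=1 .
\end{equation}
There is an exact sequence
\[
H^{n-1}(\PP^n)\to H^{n-1}(Z)\to H^n_c(X)\to H^n(\PP^n)\to H^n(Z)\to0 .
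\]
By Poincar\'e duality, $H^n_c(X)\to H^n(\PP^n)$ is the map $H_0(X)\to H_0(\PP^n)$, which is onto if $X\ne\emptyset$. Therefore
\begin{equation}\label{nonempty}
X\ne\emptyset\ \Longrightarrow\ h^n(Z)=0\ \text{ and }\ h^{n-1}(Z)\le h^0(X).
\end{equation}

\medskip\noindent\textbf{Step 2: The projection $\pi:Z\to\Lambda$.}
Suppose that $M(\omega)$ has exactly $k$ negative eigenvalues. Write $y=y_++y_-$, according to the spectral subspaces of the nonnegative and the negative eigenvalues. If $y\ne0$ and $y^\top M(\omega)y\ge0$, then $y_+\neq0$, and shrinking $y_-$ to zero preserves the inequality. Thus $\pi^{-1}(\omega)$ deformation retracts onto a projective subspace of dimension $n-k$; it is empty if $k=n+1$.

Let $w\in H^1(Z)$ be the pull-back of the generator of $H^1(\PP^n)$, and let $0\le j\le n$. We have just seen that $H^j(\pi^{-1}(\omega))$ is $\Z_2$, generated by the restriction of $w^j$, if $\omega\in\Lambda_{n-j}$, and is zero otherwise. As $\pi$ is proper, these groups are the stalks of $R^j\pi_*\Z_2$. Hence the section $w^j$ identifies this sheaf with the constant sheaf on the closed set $\Lambda_{n-j}$, extended by zero. The Leray spectral sequence of $\pi$ converges to $H^*(Z)$ and has
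\[
E_2^{i,j}=H^i(\Lambda_{n-j})\quad(0\le j\le n),\qquad E_2^{i,j}=0\quad\text{otherwise}.
\]

We refer to the position $(i,n-k)$ as $[i,k]$, and write $e[i,k]\doteq\dim E_\infty^{i,n-k}$. This position has total degree $n+i-k$, and its entry on the second page is $H^i(\Lambda_k)$. For $i\ge1$ the last statement is true even if $k>n$, since then $\Lambda_k=\Lambda$ and both groups vanish.

A compact subset of $\R^4$ has no cohomology in degrees $i\ge4$. So only the columns $0\le i\le3$ occur, and the only differentials that can be nonzero are
\begin{equation}\label{diff}
\begin{gathered}
d_2:[0,k]\to[2,k+1],\qquad d_2:[1,k]\to[3,k+1],\\
d_3:[0,k]\to[3,k+2].
\end{gathered}
\end{equation}
For $0\le k\le n$, the constant function $1\in H^0(\Lambda_k)$ is the image of $w^{n-k}$ under the edge homomorphism, so it belongs to $E_\infty^{0,n-k}$. Since $\Lambda_0$ is empty or connected, no nonzero differential leaves $[0,0]$, and
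\begin{equation}\label{survive}
e[0,0]=h^0(\Lambda_0),\qquad e[0,1]\ge1\ \text{ if }\Lambda_1\ne\emptyset .
\end{equation}

\medskip\noindent\textbf{Step 3: Elimination of the differentials.}
In total degree $n$ we have
\begin{equation}\label{top}
h^n(Z)=e[0,0]+e[1,1]+e[2,2]+e[3,3].
\end{equation}
The position $[3,2]$ has total degree $n+1$, so $e[3,2]=0$. By \eqref{diff} it receives differentials only from $[1,1]$ and $[0,0]$, and the latter is zero. Thus $d_2:[1,1]\to[3,2]$ is onto. No other differential involves $[1,1]$, so
\begin{equation}\label{c1}
e[1,1]=h^1(\Lambda_1)-h^3(\Lambda_2).
\end{equation}
Next, the differentials that begin or end at one of the positions $[0,1]$, $[1,2]$, $[2,2]$, $[3,3]$ are exactly
\[
[0,1]\to[2,2],\qquad[1,2]\to[3,3],\qquad[0,1]\to[3,3].
\]
Each goes from one of the first two positions to one of the last two, and lowers the dimensions of its source and target by the same amount. Hence, with $s\doteq e[0,1]+e[1,2]$,
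\begin{equation}\label{c2}
e[2,2]+e[3,3]-s=h^2(\Lambda_2)+h^3(\Lambda_3)-h^0(\Lambda_1)-h^1(\Lambda_2).
\end{equation}
Substituting \eqref{survive}, \eqref{c1} and \eqref{c2} in \eqref{top} gives
\[
\Delta(M)=h^0(\Lambda_0)+s-h^n(Z).
\]
The positions $[0,1]$ and $[1,2]$ have total degree $n-1$. So, if $\Lambda_1\ne\emptyset$,
\[
1\le s\le h^{n-1}(Z).
\]
If $X=\emptyset$, then \eqref{empty} yields $s=h^n(Z)=1$. If $X\ne\emptyset$, then $\Lambda_0=\emptyset$, and \eqref{nonempty} yields $\Delta(M)=s\le h^0(X)$. This proves $(a)$.

\medskip\noindent\textbf{Step 4: The case $m\le3$.}
Now the column $i=3$ vanishes too. Hence $e[1,1]=h^1(\Lambda_1)$ and $e[2,2]-e[0,1]=h^2(\Lambda_2)-h^0(\Lambda_1)$. If $\Lambda_1\ne\emptyset$, then \eqref{top} gives
\[
\Delta'(M)=h^0(\Lambda_0)+e[0,1]-h^n(Z),\qquad 1\le e[0,1]\le h^{n-1}(Z).
\]
If $\Lambda_1=\emptyset$, it gives $\Delta'(M)=1-h^n(Z)$. In both cases $(b)$ follows from \eqref{empty} and \eqref{nonempty}.

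The last assertion of the lemma holds because $X$ and $\Lambda_0$ cannot both be nonempty.
\end{proof}

The \emph{matrix} of a quadratic function $\varphi$ on $\R^n$ is the $M\in\mathcal S^{n+1}$ with $\varphi(x)=y^\top My$ for $y=(x,1)$. It is positive semidefinite if and only if $\varphi\ge0$ on $\R^n$.

\begin{corollary}\label{cor:general}
Let $V$ be a vector space of quadratic functions on $\R^n$ that contains the constants and has dimension at most five. Let $\mathcal F\subseteq V$ be nonempty, compact and semialgebraic, and suppose that no convex combination of members of $\mathcal F$ is nonnegative on $\R^n$. Then the convex cone generated by $\mathcal F\cup\{-1\}$ has a compact base $\Lambda$. If $M(\varphi)$ is the matrix of $\varphi\in\Lambda$, then the system $\varphi(x)<0$, $\varphi\in\mathcal F$, is solvable if and only if $\Delta(M)\ne0$.
\end{corollary}

\begin{proof}
By hypothesis, the compact set $\operatorname{conv}(\mathcal F\cup\{-1\})$ does not contain $0$. So a compact base exists; it is semialgebraic and has dimension at most four. The hypothesis also gives $\Lambda_0=\emptyset$. The base contains a negative constant, which shows that $\Lambda_1\ne\emptyset$ and that $t\ne0$ on $X$. Hence $X$ is the solution set of the system, and Lemma~\ref{lem}$(a)$ applies.
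\end{proof}

The corollary covers any four quadratic inequalities. It also covers the extension of \eqref{prob} in which $(\mu,\delta)$ ranges over any compact semialgebraic subset of the plane, and both parameters enter affinely in all the coefficients of the constraint. For \eqref{prob} itself we now give $\Lambda$ explicitly.

\section{The main results}\label{sec:main}

Let $\bar\mu,\bar\delta$ be the midpoints of the two uncertainty intervals, let $\hat\mu,\hat\delta$ be their half-lengths, and let $\rho\doteq(\beta-\alpha)/2$. Define $g=(g_1,g_2,g_3)$ by
\[
g_1(x)\doteq c(x,\bar\mu,\bar\delta)-\frac{\alpha+\beta}2,\qquad
g_2(x)\doteq\frac{\hat\mu}2\,x^\top B_2x,\qquad g_3(x)\doteq\hat\delta\,b_2^\top x .
\]
For $\mu=\bar\mu+\sigma\hat\mu$ and $\delta=\bar\delta+\tau\hat\delta$, with $\sigma,\tau\in[-1,1]$, we have
\begin{equation}\label{scen}
c-\beta=g_1+\sigma g_2+\tau g_3-\rho,\qquad \alpha-c=-g_1-\sigma g_2-\tau g_3-\rho .
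\end{equation}
Thus the sets of feasible and of strictly feasible points of \eqref{prob} are
\[
F\doteq\{x:\|g(x)\|_1\le\rho\},\qquad F^\circ\doteq\{x:\|g(x)\|_1<\rho\}.
\]

Fix $\gamma\in\R$. The Lagrangians used in \cite{FGP} are the functions
\begin{equation}\label{lag}
\lambda_0\big(f(x)+\gamma\big)+\lambda_1\big(c(x,\mu_\beta,\delta_\beta)-\beta\big)+\lambda_2\big(\alpha-c(x,\mu_\alpha,\delta_\alpha)\big),
\end{equation}
with $(\lambda_0,\lambda_1,\lambda_2)\in\R^3_+\setminus\{0\}$ and $(\mu_\alpha,\delta_\alpha),(\mu_\beta,\delta_\beta)\in\mathcal U$. Put
\begin{gather*}
\Lambda\doteq\{(\lambda,u)\in\R\times\R^3:\ \|u\|_\infty\le\lambda\le1\},\\
L(x,\lambda,u)\doteq(1-\lambda)\big(f(x)+\gamma\big)+u^\top g(x)-\lambda\rho .
\end{gather*}
By \eqref{scen}, a function \eqref{lag} with $\lambda_0+\lambda_1+\lambda_2=1$ equals $L(\cdot,\lambda,u)$ for some $(\lambda,u)\in\Lambda$ with $\lambda=\lambda_1+\lambda_2$. Conversely, $L(\cdot,\lambda,u)$ has the form \eqref{lag} with
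\begin{equation}\label{back}
\begin{gathered}
\lambda_0=1-\lambda,\qquad\lambda_1=\frac{\lambda+u_1}2,\qquad\lambda_2=\frac{\lambda-u_1}2,\\
\mu_\beta-\bar\mu=\bar\mu-\mu_\alpha=\frac{\hat\mu u_2}\lambda,\qquad
\delta_\beta-\bar\delta=\bar\delta-\delta_\alpha=\frac{\hat\delta u_3}\lambda ,
\end{gathered}
\end{equation}
where $0/0$ is read as $0$. In this section $M(\lambda,u)$ is the matrix of $L(\cdot,\lambda,u)$, the sets $\Lambda_k$ are those of $M$, and $\Delta\doteq\Delta(M)$.

\begin{theorem}[An exact robust alternative]\label{th:alt}
For arbitrary data and every $\gamma\in\R$, exactly one of the following three statements is true.
\begin{itemize}
\item[$(a)$] There is $x\in\R^n$ with $f(x)+\gamma<0$ and $\alpha<c(x,\mu,\delta)<\beta$ for all $(\mu,\delta)\in\mathcal U$.
\item[$(b)$] Some function \eqref{lag} is nonnegative on $\R^n$.
\item[$(c)$] $\Delta=0$, that is,
\[
h^1(\Lambda_1)+h^2(\Lambda_2)+h^3(\Lambda_3)=h^0(\Lambda_1)+h^1(\Lambda_2)+h^3(\Lambda_2).
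\]
\end{itemize}
In case $(a)$, $\Delta\ge1$ and the set of solutions has at least $\Delta$ components. In case $(b)$, $\Delta=1$, and one may require $\mu_\alpha+\mu_\beta=\mu_1+\mu_2$ and $\delta_\alpha+\delta_\beta=\delta_1+\delta_2$.
\end{theorem}

\begin{proof}
The map $M$ is affine on $\Lambda\subseteq\R^4$, hence admissible. Since $y^\top M(1,0)y=-\rho t^2$, we have $(1,0)\in\Lambda_1$, and $t\ne0$ on $X$. Moreover,
\[
\max_{(\lambda,u)\in\Lambda}L(x,\lambda,u)=\max\big\{f(x)+\gamma,\ \|g(x)\|_1-\rho\big\}.
\]
So $x\mapsto[(x,1)]$ is a homeomorphism from the solution set in $(a)$ onto $X$. Statement $(b)$ means that $\Lambda_0\ne\emptyset$. The theorem now follows from Lemma~\ref{lem}$(a)$ and \eqref{back}.
\end{proof}

The alternative theorem of \cite{FGP} asserts that exactly one of $(a)$ and $(b)$ holds when $\Omega_W$ is convex. By Theorem~\ref{th:alt}, this conclusion is equivalent to $\Delta\ne0$. In particular, convexity of $\Omega_W$ implies $\Delta\neq0$.

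The integer $\Delta$ is effectively computable. By Descartes' rule, which is exact for real-rooted polynomials, each $\Lambda_k$ is described by the signs of the coefficients of the characteristic polynomial of $M$. These are $n+1$ polynomials of degree at most $n+1$ in four variables. Triangulation in fixed dimension \cite{BPR} therefore gives $\Delta$ in polynomial time for rational data.

\begin{example}\label{ex:square}
Take $n=2$, $f(x)=-\|x\|^2$, and the constraint $-1\le x_1+\delta x_2\le1$ for $\delta\in[-1,1]$. Then $g=(x_1,0,x_2)$ and $\rho=1$. Let $\gamma>1/2$. Here $\Lambda_0=\emptyset$, the set $\Lambda_1$ is the facet $\lambda=1$, and $\Lambda_3=\Lambda$.

The variable $u_2$ plays no role and can be shrunk to $0$. Then $\Lambda$ becomes a square pyramid, and $\Lambda_2$ is what remains of it after removing the open ellipsoid
\[
u_1^2+u_3^2<4(1-\lambda)\big(\lambda-\gamma(1-\lambda)\big),
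\]
on which $M$ is negative definite. By radial projection, $\Lambda_2$ deformation retracts onto the part of the boundary of the pyramid that lies outside the ellipsoid. The ellipsoid misses the base and, as $\gamma>1/2$, the lateral edges. On the face $u_1=\lambda$ it is given by
\[
u_3^2+(3\lambda-2)^2<4(1-\lambda)^2(1-\gamma),
\]
and the other three faces are symmetric to this one.

For $\gamma<1$ we obtain a sphere with four holes, so $\Delta=1+3=4$. The solution set indeed has four components, near the corners of the square $F$. For $\gamma\ge1$ we obtain the whole sphere, so $\Delta=1-1=0$. This recovers the optimal value $-1$, although no Lagrangian with $\lambda_0>0$ is bounded below.
\end{example}

Under a mild condition at infinity, three parameters and three Betti numbers are enough. The condition below holds, for instance, if $A\succeq0$ or if $B_1+\mu B_2$ is definite for some $\mu\in[\mu_1,\mu_2]$.

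\begin{corollary}\label{cor:cube}
Suppose that $d^\top Ad\ge0$ whenever $d^\top(B_1+\mu B_2)d=0$ for all $\mu\in[\mu_1,\mu_2]$. Put $N(u)\doteq M(\|u\|_\infty,u)$ for $u\in[-1,1]^3$. Then Theorem~\ref{th:alt}$(c)$ is equivalent to $\Delta'(N)=0$.
\end{corollary}

\begin{proof}
Let $\tilde f$ and $\tilde g$ be the homogenizations of degree two of $f+\gamma$ and $g$. The map $u\mapsto(1-\|u\|_\infty,u)$ identifies the cube with the set of rays of $\R_+\times\R^3$. The set $\{u:y^\top N(u)y\ge0\}$ corresponds to the rays of the closed convex cone
\[
K_y\doteq\{(\lambda_0,u)\in\R_+\times\R^3:\ \lambda_0\tilde f(y)+u^\top\tilde g(y)-\rho\|u\|_\infty t^2\ge0\}.
\]
The rays of a convex cone that is not a linear subspace form a contractible set: contract along segments to a vector whose opposite is not in the cone.

If $t\ne0$, then $K_y$ contains no line. If $y=(d,0)$, then $K_y$ can be a subspace only if it lies in $\{\lambda_0=0\}$. This forces $\tilde g(y)=0$ and $\tilde f(y)<0$, which the hypothesis excludes. Finally, $\{u:N(u)\succeq0\}$ corresponds to $\bigcap_yK_y$, which contains no line. So $N$ is admissible.

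Every $M(\lambda,u)$ is a convex combination of some $N(v)$ and of $M(1,0)$. In turn, $M(1,0)$ is the average of $N(v)$ and $N(-v)$ whenever $\|v\|_\infty=1$. Hence $M$ and $N$ have the same set $X$. Since $M(1,0)$ is negative semidefinite and nonzero, one family contains a positive semidefinite matrix if and only if the other does. Now compare Lemma~\ref{lem}$(b)$ with Theorem~\ref{th:alt}.
\end{proof}

Without a constraint qualification, even the classical S-lemma holds only in a limiting form. For that case we introduce, for $0\le\eta\le\varepsilon$ and $(\lambda,u)\in\Lambda$,
\[
M_{\varepsilon,\eta}(\lambda,u)\doteq M(\lambda,u)+\big(\varepsilon(1-\|u\|_\infty)-\eta\big)I_{n+1}.
\]
This family is concave but not affine. For $\eta<\varepsilon$ it confines $x$ to a ball without using an additional multiplier.

\begin{theorem}[An exact robust S-lemma]\label{th:S}
Let $\gamma\in\R$, and consider the following statements.
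\begin{itemize}
\item[$(a)$] $f(x)+\gamma\ge0$ for all $x\in F$.
\item[$(b)$] Some function \eqref{lag} with $\lambda_0=1$ is nonnegative on $\R^n$.
\item[$(c)$] For every $\varepsilon>0$ there is $\eta\in\,]0,\varepsilon]$ such that either $M_{\varepsilon,\eta}(\lambda,u)\succeq0$ for some $(\lambda,u)\in\Lambda$, or $\Delta(M_{\varepsilon,\eta})=0$.
\end{itemize}
They are related as follows.
\begin{itemize}
\item[$(i)$] If $F^\circ\ne\emptyset$ and $\Delta\ne0$, then $(a)$ is equivalent to $(b)$.
\item[$(ii)$] If $F=\operatorname{cl}F^\circ\ne\emptyset$, then $(a)$ holds if and only if $(b)$ holds or $\Delta=0$. These two cases exclude each other.
\item[$(iii)$] For arbitrary data, $(a)$ is equivalent to $(c)$.
\end{itemize}
\end{theorem}

\begin{proof}
Clearly $(b)$ implies $(a)$. A function \eqref{lag} with $\lambda_0=0$ is negative on $F^\circ$. So, if $F^\circ\ne\emptyset$, then $(b)$ is equivalent to Theorem~\ref{th:alt}$(b)$. Also, $(a)$ implies that Theorem~\ref{th:alt}$(a)$ fails, and the converse holds by continuity when $F=\operatorname{cl}F^\circ$. This gives $(i)$ and $(ii)$.

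We turn to $(iii)$. The family $M_{\varepsilon,\eta}$ is admissible, being concave. Its value at $(1,0)$ is the matrix of the form $(\varepsilon-\eta)\|y\|^2-\rho t^2$, which has at most one negative eigenvalue. By Lemma~\ref{lem}$(a)$, the disjunction in $(c)$ is therefore equivalent to
\begin{equation}\label{eps}
\max_{(\lambda,u)\in\Lambda}y^\top M_{\varepsilon,\eta}(\lambda,u)y\ge0\qquad\forall\,y\in\R^{n+1}.
\end{equation}

Assume $(a)$ and fix $\varepsilon>0$. We claim that the continuous function $\psi(y)\doteq\max_\Lambda y^\top M_{\varepsilon,0}(\lambda,u)y$ is positive for $y\ne0$. If $t=0$, take $(\lambda,u)=(1,0)$. Otherwise we may assume $y=(x,1)$. If $x\in F$, take $(\lambda,u)=(0,0)$. If $x\notin F$, take $\lambda=1$ and $u$ with $u^\top g(x)=\|g(x)\|_1$. This proves the claim. Then \eqref{eps} holds for every $\eta\in\,]0,\varepsilon]$ not exceeding the minimum of $\psi$ on the unit sphere.

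Conversely, let $x\in F$ satisfy $f(x)+\gamma<0$. Put $y=(x,1)$ and $\kappa\doteq\min\{\rho,-f(x)-\gamma\}>0$. On $\Lambda$ we have
\[
L(x,\lambda,u)\le(1-\lambda)\big(f(x)+\gamma\big)-\rho\big(\lambda-\|u\|_\infty\big)\le-\kappa\big(1-\|u\|_\infty\big).
\]
For $\varepsilon=\kappa/\|y\|^2$ it follows that $y^\top M_{\varepsilon,\eta}(\lambda,u)y\le-\eta\|y\|^2$ on $\Lambda$. So \eqref{eps} fails for every $\eta>0$, and $(c)$ is false.
\end{proof}

For a given $g$, the equality $F=\operatorname{cl}F^\circ$ holds for all but finitely many $\rho$. Indeed, a point of $F\setminus\operatorname{cl}F^\circ$ is a local minimizer of $\|g\|_1$ with value $\rho$. Each local minimum value is the minimum over some ball with rational centre and radius. So the set of these values is countable and, being semialgebraic, finite.

We can now characterize the solutions of \eqref{prob}.

\begin{theorem}[Characterization of robust optimality]\label{th:opt}
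Let $\overline x\in F$ and $\gamma=-f(\overline x)$. Let $(K)$ be the statement that there are $\lambda_1,\lambda_2\ge0$ and $(\mu_\alpha,\delta_\alpha),(\mu_\beta,\delta_\beta)\in\mathcal U$ such that
\begin{gather*}
H\doteq A+\lambda_1(B_1+\mu_\beta B_2)-\lambda_2(B_1+\mu_\alpha B_2)\succeq0,\\
H\overline x+a+\lambda_1(b_1+\delta_\beta b_2)-\lambda_2(b_1+\delta_\alpha b_2)=0,\\
\lambda_1\big(c(\overline x,\mu_\beta,\delta_\beta)-\beta\big)=\lambda_2\big(\alpha-c(\overline x,\mu_\alpha,\delta_\alpha)\big)=0 .
\end{gather*}
\begin{itemize}
\item[$(i)$] If $F^\circ\ne\emptyset$ and $\Delta\ne0$, then $\overline x$ is optimal if and only if $(K)$ holds.
\item[$(ii)$] If $F=\operatorname{cl}F^\circ$, then $\overline x$ is optimal if and only if $(K)$ holds or $\Delta=0$. These two cases exclude each other.
\item[$(iii)$] For arbitrary data, $\overline x$ is optimal if and only if Theorem~\ref{th:S}$(c)$ holds.
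\end{itemize}
\end{theorem}

\begin{proof}
Optimality of $\overline x$ is statement $(a)$ of Theorem~\ref{th:S}. A function \eqref{lag} with $\lambda_0=1$ is, at $\overline x$, a sum of two nonpositive terms. It is therefore nonnegative on $\R^n$ if and only if both terms vanish and $\overline x$ minimizes it. This is what $(K)$ says. So $(K)$ is statement $(b)$ of Theorem~\ref{th:S}, and the result follows from that theorem.
\end{proof}

Parts $(i)$ of Theorems~\ref{th:S} and~\ref{th:opt} contain the S-lemma and the optimality theorem of \cite{FGP}.

\section{The one-sided case $\alpha=-\infty$}\label{sec:one}

We finally consider the problem of \cite{JL},
\begin{equation}\label{one}
\min\big\{f(x):\ c(x,\mu,\delta)\le\beta\ \ \forall\,(\mu,\delta)\in\mathcal U\big\}.
\end{equation}
Its normalized Lagrangians are the functions
\[
(1-\lambda)\big(f(x)+\gamma\big)+\lambda\big(c(x,\bar\mu,\bar\delta)-\beta\big)+u_2g_2(x)+u_3g_3(x),
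\]
with $|u_2|,|u_3|\le\lambda\le1$. Let $M^\beta$ be the family of their matrices. It is affine and is defined on a three-dimensional pyramid.

\begin{theorem}\label{th:one}
Suppose that \eqref{one} has a strictly feasible point. Let $\overline x$ be feasible and $\gamma=-f(\overline x)$. If $\overline x$ is optimal, then exactly one of the following statements is true.
\begin{itemize}
\item[$(a)$] There are $\nu\ge0$ and $(\mu,\delta)\in\mathcal U$ such that
\begin{gather*}
\big(A+\nu(B_1+\mu B_2)\big)\overline x+a+\nu(b_1+\delta b_2)=0,\\
\nu\big(c(\overline x,\mu,\delta)-\beta\big)=0,\qquad A+\nu(B_1+\mu B_2)\succeq0 .
\end{gather*}
\item[$(b)$] $\Delta'(M^\beta)=0$.
\end{itemize}
Conversely, $(a)$ implies that $\overline x$ is optimal. So does $(b)$, if the strictly feasible points are dense in the feasible set.
\end{theorem}

\begin{proof}
The set $X$ of $M^\beta$ is open, so it is nonempty if and only if it has a point with $t\ne0$. This means that some strictly feasible $x$ satisfies $f(x)<f(\overline x)$. By strict feasibility, a nonnegative Lagrangian has $\lambda<1$. As in the proof of Theorem~\ref{th:opt}, one exists if and only if $(a)$ holds, with $\nu=\lambda/(1-\lambda)$, and then $\overline x$ is optimal. The remaining assertions follow from Lemma~\ref{lem}$(b)$.
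\end{proof}

Theorem~5.1 of \cite{JL}, as stated in \cite{FGP}, uses the matrices
\[
H_0=\begin{pmatrix}A&a\\a^\top&2\gamma\end{pmatrix},\qquad
H_i=\begin{pmatrix}B_1+\mu_iB_2&b_1+\delta_ib_2\\(b_1+\delta_ib_2)^\top&-2\beta\end{pmatrix}\quad(i=1,2).
\]
It claims that an optimal $\overline x$ satisfies $(a)$ whenever there is a strictly feasible point and the set
\begin{equation}\label{range}
\big\{(y^\top H_0y,\ y^\top H_1y,\ y^\top H_2y):\ y\in\R^{n+1}\big\}
\end{equation}
is convex. The following example refutes this claim.

\begin{example}\label{ex:JL}
Let $n\ge2$, let $e_1$ be the first coordinate vector, and take
\[
A=-2e_1e_1^\top,\quad a=0,\quad B_1=0,\quad B_2=2I_n,\quad b_1=0,\quad b_2=e_1,\quad\beta=2,
\]
with $\mathcal U=[0,1]\times[-1,1]$. Problem \eqref{one} becomes
\[
\min\{-x_1^2:\ \|x\|^2+|x_1|\le2\}.
\]
The origin is strictly feasible. Every feasible point has $|x_1|\le1$, so $\overline x=e_1$ is optimal and $\gamma=1$. For $i=0,1,2$, the forms $\frac12y^\top H_iy$ are
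\[
t^2-x_1^2,\qquad-x_1t-2t^2,\qquad\|x\|^2+x_1t-2t^2 .
\]
The combination
\[
\tfrac12y^\top(-H_0-3H_1+H_2)y=2(x_1+t)^2+t^2+x_2^2+\dots+x_n^2
\]
is positive definite. By \cite[Theorem~2.1]{Po}, three quadratic forms in at least three variables with a positive definite linear combination have a convex joint range. Hence \eqref{range} is convex, and so is its sum with $\operatorname{int}\R^3_+$.

Suppose that Theorem~\ref{th:one}$(a)$ holds. Its first equation reads $\nu(2\mu+\delta)=2$, so $\nu>0$. The second gives $\mu+\delta=2$. Thus $\mu=\delta=1$ and $\nu=2/3$. But then
\[
e_1^\top\big(A+\nu(B_1+\mu B_2)\big)e_1=-2+\tfrac43<0,
\]
which contradicts the third condition. So $(a)$ fails, and this problem falls under case $(b)$.

The same data justify a claim made in Section~\ref{sec:intro}. Add the redundant lower bound $\alpha=-2$, and choose $\gamma$ and $r$ with $1<\gamma<r^2<2$. Then $f+\gamma\ge\gamma-1>0$ on the feasible set, so Theorem~\ref{th:alt}$(a)$ fails. The average of the values of any function \eqref{lag} at $re_1$ and $-re_1$ is negative, so Theorem~\ref{th:alt}$(b)$ fails too.

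Both failures persist under small perturbations of all the data. For the first, the two strictly convex constraints with $\mu=\mu_2$ and $\delta\in\{\delta_1,\delta_2\}$ keep the feasible set in a small neighbourhood of the original one. For the second, $\Lambda$ is compact. Hence $\Delta=0$ on a nonempty open set of data, on which $\Omega_W$ cannot be convex. This last argument applies to $n=1$ as well.
\end{example}

The count in Lemma~\ref{lem} stops at four multipliers. With five, the position $[2,3]$ may both receive and emit a differential. We do not know whether a formula like \eqref{Delta} exists in that case.

\end{document}
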